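\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Floquet expansions and rapid periodic stabilization of time-periodic parabolic systems outside a polar set of coupling constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the system $y'=-Ay+sD(t)y+B(t)u$, where $A$ is positive and self-adjoint, $B$ and $D$ are periodic, and $D$ is of lower order. Under a condition linking the eigenvalue growth of $A$ to the order of $D$, and for all $s$ outside a set of zero logarithmic capacity, we prove that every free solution is the sum of its suitably bracketed Floquet series. No spectral gap and no smallness are assumed. For heat equations with bounded potentials on bounded domains of dimension at most three, the series converges for all $t>0$. In dimension four, and for the planar Navier--Stokes system linearized at a Lipschitz periodic flow, it converges after a waiting time. Outside a set of the same kind, the Floquet solutions are complete for heat equations in dimension five, and for the Navier--Stokes system on the three-torus linearized at a time-analytic $H^4$ flow of zero mean. In all these cases, rapid periodic stabilizability and the corresponding detectability inequalities are equivalent to approximate controllability in large time. For bounded $D$, our eigenvalue condition for completeness is sharp among abstract systems.
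\end{abstract}

\section{Introduction}

\paragraph{Control system.}
Fix $T>0$ and two separable complex Hilbert spaces: an infinite-dimensional state space $Y$ and a control space $U$. Real systems are complexified. This paper concerns the systems
\begin{equation}\label{sys}
y'(t)=-Ay(t)+D_s(t)y(t)+B(t)u(t),\qquad t\ge0,
\end{equation}
indexed by a coupling constant $s\in\C$. The case to keep in mind is $D_s=sD$. Our hypotheses are as follows.
\begin{enumerate}[($H_1$)]
\item The operator $A$ is self-adjoint and has an orthonormal basis of eigenvectors $e_j$, with eigenvalues $1\le\lambda_1\le\lambda_2\le\cdots$. For some $\kappa>0$ and $C>0$,
\[
\#\{j\mid\lambda_j\le\lambda\}\le C\lambda^\kappa\qquad\text{for all }\lambda>0.
\]
\item For some $\alpha\in[0,1/2]$, the operators $D_s(t),D_s(t)^\dagger:\dom A^\alpha\to Y$ are strongly measurable and $T$-periodic in $t$. For $f,g\in\dom A^\alpha$,
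\[
\langle D_s(t)f,g\rangle=\langle f,D_s(t)^\dagger g\rangle,\qquad
\|D_s(t)f\|,\ \|D_s(t)^\dagger f\|\le L\|A^\alpha f\|,
\]
where $L=L(s)$ is locally bounded. The function $s\mapsto\langle D_s(t)f,g\rangle$ is entire, and $D_0=0$.
\item The function $B:\R\to\mathcal L(U,Y)$ is bounded, strongly measurable and $T$-periodic. Controls belong to $L^2_{loc}([0,\infty);U)$.
\end{enumerate}
Solutions with $u=0$ are called \emph{free}. The energy method gives the following standard facts. Free solutions define a strongly continuous evolution system $\Phi(t,r)$, $t\ge r$, with $\|\Phi(t,r)\|\le e^{L^2(t-r)}$. For $t>r$ they belong to $H^1_{loc}(Y)\cap L^2_{loc}(\dom A)$. They are the strong limits of their Galerkin approximations in $\operatorname{span}\{e_1,\dots,e_J\}$. The Poincar\'e map
\[
P=P_s\triangleq\Phi(T,0)
\]
is compact and is an entire function of $s$. Its adjoint is the Poincar\'e map of the \emph{reversed equation} $y'=-Ay+D_s(T-t)^\dagger y$, whose coefficient obeys the same bounds.

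\paragraph{Concepts on Floquet solutions and stabilization.}
We use the following notions.
\begin{itemize}
\item The non-zero eigenvalues of $P$ are the \emph{multipliers}. A free solution that starts from a root vector of a multiplier is a \emph{Floquet solution}. It has the form $e^{\lambda t}\sum_{j\le n}t^jg_j(t)$ with $T$-periodic $g_j$. Let $\mathcal M$ be the closed span of these root vectors. The Floquet solutions are \emph{complete} if $\mathcal M=Y$. A \emph{small solution} is a non-zero free solution which decays faster than every exponential.

\item If no multiplier has modulus $e^{-\tau}$, we write $E(\tau)$ for the Riesz projection of $P$ belonging to the multipliers with $|\mu|>e^{-\tau}$. Then $\Phi(t,0)E(\tau)z$ is a finite sum of Floquet solutions. It is a partial sum of the \emph{Floquet series} of $\Phi(t,0)z$.

\item The system \eqref{sys} is \emph{rapidly periodically stabilizable} if, for each $\gamma>0$, some bounded, strongly measurable, $T$-periodic feedback $u=K(t)y$ gives a closed-loop evolution system with $\|\Phi_K(t,r)\|\le C_\gamma e^{-\gamma(t-r)}$.

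\item The system \eqref{sys} is \emph{approximately controllable in large time} if, for all $z,z_1\in Y$ and $\varepsilon>0$, there are $n\in\N^+$ and a control such that the solution from $z$ satisfies $\|y(nT)-z_1\|<\varepsilon$. We write $\varphi_n(t;\psi)\triangleq\Phi(nT,t)^*\psi$ for the adjoint state on $[0,nT]$.

\item A subset of $\C$ is \emph{polar} if it lies in a Borel set of zero logarithmic capacity. Polar sets have Hausdorff dimension zero, so they meet $\R$ in a Lebesgue null set. A countable union of polar sets is polar.
\end{itemize}

\paragraph{Main results.}
The first result is a Floquet theorem for \eqref{sys}. It is governed by the exponent
\[
\theta\triangleq\kappa+2\alpha-1.
\]

\begin{theorem}\label{main}
Assume $(H_1)$ and $(H_2)$. There is a polar set $\mathcal E\subset\C$ such that, for each $s\notin\mathcal E$, one can find $C>0$ and $\tau_n\to\infty$ with
\begin{equation}\label{dich}
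\|P^k(I-E(\tau_n))\|\le\exp\big(-k\tau_n+C\tau_n^\theta\big)\qquad\text{for all }k\ge0,\ n\ge1.
\end{equation}
For these $s$, the following assertions hold.
\begin{enumerate}[(i)]
\item If $\theta<1$, then for every $t>0$,
\begin{equation}\label{series}
\lim_{n\to\infty}\|\Phi(t,0)-\Phi(t,0)E(\tau_n)\|_{\mathcal L(Y)}=0.
\end{equation}
\item If $\theta=1$, then there is $t_0=t_0(s)$ such that \eqref{series} holds for every $t\ge t_0$.
\item If $\theta\le1$ or $\kappa+4\alpha<3$, then the Floquet solutions are complete and there is no small solution.
\end{enumerate}
\end{theorem}

The second result gives the meaning of completeness for control.

\begin{theorem}\label{control}
Assume $(H_1)$--$(H_3)$ and fix $s\in\C$. Consider the following statements.
\begin{enumerate}[($E_1$)]
\item The system \eqref{sys} is rapidly periodically stabilizable.
\item For each $\gamma>0$, there are $n\in\N^+$ and $C>0$ such that
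\[
\|\varphi_n(0;\psi)\|\le e^{-\gamma nT}\|\psi\|+C\|B(\cdot)^*\varphi_n(\cdot;\psi)\|_{L^2(0,nT;U)}\qquad\text{for all }\psi\in Y.
\]
\item If $P^*\psi=\mu\psi$ with $\mu\ne0$, and $B(\cdot)^*\varphi_1(\cdot;\psi)=0$ a.e.\ on $(0,T)$, then $\psi=0$.
\item The system \eqref{sys} is approximately controllable in large time.
\end{enumerate}
The first three are equivalent, and they follow from $(E_4)$. They imply $(E_4)$ for every choice of $U$ and $B$ if and only if the Floquet solutions are complete. In particular, in the situation of Theorem \ref{main}(iii), all four are equivalent for $s\notin\mathcal E$, where $\mathcal E$ does not depend on $U$ or $B$.
\end{theorem}

We add some comments on these results.
\begin{itemize}
\item Our starting point is the paper of Xu \cite{Xu}. For bounded $D(t)$, it characterizes periodic stabilizability by a detectability inequality, extending \cite{TWX}, and it compares this property with null controllability. The version with arbitrary rate is studied in \cite{LWXY}. Spectral tests such as $(E_3)$ go back to Lunardi \cite{Lu}; see also \cite{WX,BMRR}. Thus the equivalence of $(E_1)$--$(E_3)$ is essentially known. For time-invariant parabolic systems, their equivalence with $(E_4)$ is Fattorini's criterion \cite{Fa,BT}, which rests on the completeness of root vectors. Theorem \ref{main} provides the periodic substitute for that completeness.

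\item Completeness of Floquet solutions, and expansion in them, are old problems for parabolic equations; see Kuchment \cite[Chapter 5]{Ku} and \cite[Section 9]{Ku2}. For periodic viscous flows, completeness is one of Yudovich's problems \cite{Yu}. The earlier positive results known to us concern scalar equations in one space variable \cite{CLM}, or need gap or smallness conditions \cite{Mi,Ku}, or use special structure \cite{Yu2,Gu}. There are also abstract equations \cite{Ku,EKZ} and one-dimensional systems \cite{KZ} with no multiplier at all. Hence $\mathcal E$ cannot be dropped from Theorem \ref{main}.

\item For a heat equation with a bounded potential on a bounded open subset of $\R^d$, one has $\theta=d/2-1$. Thus (i) applies for $d\le3$, (ii) for $d=4$, and (iii) for $d\le5$. For $d\le2$ the exceptional set is even discrete (Proposition \ref{discrete}). Assertion (ii) applies to the planar Navier--Stokes system linearized at $sV$, for any periodic flow $V$ that is uniformly Lipschitz in space. The three-dimensional system is not covered by (iii). A further argument gives completeness outside a polar set on the three-torus, when $V$ has zero mean and is analytic in time with values in $H^4$ (Theorem \ref{NS3}).

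\item For $\alpha=0$, the condition $\kappa<3$ in (iii) is sharp. Proposition \ref{sharp} gives an abstract system with $\kappa=3$ whose Floquet solutions are incomplete for all large $|s|$. We do not decide whether exceptional values occur for scalar heat equations or for the Navier--Stokes system. Nor do we obtain completeness for heat equations with $d\ge6$, or for general three-dimensional flows with a boundary.

\item The proof compares the sums of the $p$-th powers of the singular values and of the moduli of the multipliers, as $p\to0$. The first sum is bounded by a harmonic function of $s$ plus a remainder. The second is subharmonic and equals that harmonic function at $s=0$. Their difference controls the resolvent of $P$ on a circle. Subharmonicity in a parameter was used for Lyapunov exponents by Herman \cite{He} and for resonances by Christiansen \cite{Ch}. We also use the volume formula from the theory of attractors \cite{Te}, and the integrals behind the classical $\cos\pi\rho$ theorem.
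\end{itemize}

Sections 2 and 3 contain the proofs of Theorems \ref{main} and \ref{control}. Section 4 treats the exceptional set, three-dimensional flows and the examples.

\section{Proof of Theorem \ref{main}}

The proof uses four lemmas. The first is the classical logarithmic convexity argument \cite{AN}. It applies equally to the reversed equation.

\begin{lemma}\label{back}
Fix $s$, and let $y$ be a free solution with $y(0)\ne0$.
\begin{enumerate}[(i)]
\item The solution never vanishes. If $\alpha<1/2$, there is $C>0$ such that $\|y(t)\|\ge\exp(-Ct^{1+1/(1-2\alpha)})$ for $t\ge1$.
\item For each $t\in(0,T)$, there are $\eta\in(0,1)$ and $C>0$, independent of $y$, such that $\|y(t)\|\le C\|y(0)\|^{1-\eta}\|y(T)\|^\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Where $t>0$ and $y\neq0$, put $v=y/\|y\|$ and $N=\|A^{1/2}v\|^2\ge1$. Since $\|A^\alpha v\|\le N^\alpha$, we have
\begin{equation}\label{freq}
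N'=-2\|(A-N)v\|^2+2\re\langle(A-N)v,D_sv\rangle\le\tfrac12L^2N^{2\alpha}\le\tfrac12L^2N.
\end{equation}
Also $-(\log\|y\|)'=N-\re\langle D_sv,v\rangle$, so that
\begin{equation}\label{lognorm}
\tfrac12(N-L^2)\le-(\log\|y\|)'\le\tfrac12(3N+L^2).
\end{equation}
By \eqref{freq}, $N$ would stay bounded up to a first zero of $y$, which \eqref{lognorm} excludes. If $\alpha<1/2$, then $N^{1-2\alpha}$ grows at most linearly. Integrating \eqref{lognorm} gives (i).

By \eqref{freq}, $\int_t^TN\le K\int_0^tN$ with $K=(T/t)e^{L^2T/2}$. With \eqref{lognorm}, this yields
\[
\log\frac{\|y(t)\|}{\|y(T)\|}\le3K\log\frac{\|y(0)\|}{\|y(t)\|}+C.
\]
Thus (ii) holds with $\eta=1/(1+3K)$.
\end{proof}

Let $\sigma_j$ be the singular values of $P_s$. Let $\mu_j$ be its multipliers, repeated by algebraic multiplicity and ordered by decreasing modulus; a finite list is completed by zeros. We write $\|\cdot\|_q$ for the Schatten norms, with $\|\cdot\|_\infty$ the operator norm. For $p>0$, put $\beta=pT$ and
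\begin{gather*}
S_p(s)\triangleq\sum_j\sigma_j^p,\qquad M_p(s)\triangleq\sum_j|\mu_j|^p,\qquad Z(\beta)\triangleq\sum_je^{-\beta\lambda_j},\\
h_p(s)\triangleq Z(\beta)+p\int_0^T\sum_je^{-\beta\lambda_j}\langle D_s(t)e_j,e_j\rangle\dd t.
\end{gather*}
By $(H_1)$, $Z(\beta)\le C\beta^{-\kappa}$. By $(H_2)$, $h_p$ is entire and
\begin{equation}\label{base}
M_p(0)=h_p(0)=Z(\beta).
\end{equation}

\begin{lemma}\label{trace}
For all $p>0$,
\begin{equation}\label{rough}
M_p(s)\le S_p(s)\le e^{\beta L^2/2}Z(\beta/2).
\end{equation}
Let $X_s=(D_s+D_s^\dagger)/2$. If $\beta L^2\le1$ and $q\in\{4,\infty\}$, then
\begin{equation}\label{fine}
S_p(s)\le\re h_p(s)+C_0\,\beta^{2-\kappa+2\kappa/q}\sup_t\|X_s(t)(I+\beta A)^{-1}\|_q^2,
\end{equation}
where $C_0$ depends only on $A$. In particular, for $\beta L^2\le1$,
\begin{equation}\label{fine2}
S_p(s)\le\re h_p(s)+C_0L^2\beta^{1-\theta}.
\end{equation}
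\end{lemma}

\begin{proof}
The inequality $M_p\le S_p$ is Weyl's. It suffices to prove the upper bounds for the Galerkin systems, with uniform constants. Indeed, by the max--min principle, each singular value is lower semicontinuous under strong convergence, so Fatou's lemma applies to $S_p$. The Galerkin versions of $h_p$ converge to $h_p$, and compression does not increase Schatten norms. We therefore work in finite dimension and omit $s$.

Let $\nu_1(t)\le\nu_2(t)\le\cdots$ be the eigenvalues of $A-X(t)$. Take independent free solutions $y_1,\dots,y_n$, and let $Q(t)$ be the orthogonal projection onto their span. Then
\[
\frac{\mathrm d}{\mathrm dt}\log\|y_1\wedge\cdots\wedge y_n\|=-\Tr\big((A-X(t))Q(t)\big)\le-\sum_{j\le n}\nu_j(t).
\]
Hence $\sum_{j\le n}\log\sigma_j\le-\sum_{j\le n}\int_0^T\nu_j$ for each $n$. The function $x\mapsto e^{px}$ is increasing and convex, so weak majorization and Jensen's inequality give
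\begin{equation}\label{jensen}
S_p\le\sum_j\exp\Big(-p\int_0^T\nu_j\Big)\le\frac1T\int_0^T\Tr e^{-\beta(A-X(t))}\dd t.
\end{equation}
Fix $t$, and put $H=A-aX(t)$ for $0\le a\le1$. From $\|Xf\|\le L\|A^{1/2}f\|$ we get
\begin{equation}\label{H}
H\ge\tfrac12(A-L^2),\qquad\|Af\|\le2\|Hf\|+L^2\|f\|.
\end{equation}
The first inequality, the min--max principle and \eqref{jensen} prove \eqref{rough}.

Let $g(a)=\Tr e^{-\beta H}$. Then $g(0)=\Tr e^{-\beta A}$ and $g'(0)=\beta\Tr(Xe^{-\beta A})$. In an orthonormal basis with $Hf_j=\omega_jf_j$, Duhamel's formula and convexity give
\begin{align*}
g''(a)&=\beta^2\sum_{j,k}|\langle Xf_j,f_k\rangle|^2\int_0^1e^{-\beta(b\omega_j+(1-b)\omega_k)}\dd b\\
&\le\beta^2\sum_je^{-\beta\omega_j}\|Xf_j\|^2=\beta^2\|Xe^{-\beta H/2}\|_2^2.
\end{align*}
Define $q'$ by $1/q+1/q'=1/2$. By H\"older's inequality,
\[
\|Xe^{-\beta H/2}\|_2\le\|X(I+\beta A)^{-1}\|_q\,\|(I+\beta A)e^{-\beta H/4}\|\,\|e^{-\beta H/4}\|_{q'}.
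\]
By \eqref{H} and $\beta L^2\le1$, the second factor is at most $\sup_{x\ge-1/2}(2+2|x|)e^{-x/4}$. The third is at most $e^{1/8}Z(q'\beta/8)^{1/q'}\le C\beta^{-\kappa/2+\kappa/q}$. Inserting Taylor's formula for $g(1)$ into \eqref{jensen}, we obtain \eqref{fine}. Finally, $\|X(I+\beta A)^{-1}\|\le L\beta^{-\alpha}$, and this gives \eqref{fine2}.
\end{proof}

\begin{lemma}\label{sub}
For each $p>0$, the function $M_p$ is subharmonic on $\C$.
\end{lemma}

\begin{proof}
The product $|\mu_1\cdots\mu_n|$ is the spectral radius of the $n$-th exterior power of $P_s$, which is entire in $s$. Its logarithm is subharmonic by Vesentini's theorem \cite[Section 6.4]{Ra}. For $\tau\in\R$, put
\[
F(s,\tau)=\sum_j(\tau+\log|\mu_j|)_+=\max_{n\ge0}\big(n\tau+\log|\mu_1\cdots\mu_n|\big).
\]
By \eqref{rough}, the number of multipliers with $|\mu_j|>e^{-\tau}$ is locally bounded in $s$. So the maximum is locally taken over a fixed finite set, and $F(\cdot,\tau)$ is subharmonic. Termwise integration gives
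\[
M_p(s)=p^2\int_\R F(s,\tau)e^{-p\tau}\dd\tau.
\]
We have $0\le F(s,\tau)\le a^{-1}e^{a\tau}M_a(s)$ for every $a>0$. Take $a=p/2$ for $\tau>0$ and $a=2p$ for $\tau\le0$. By \eqref{rough}, this gives an integrable majorant, locally uniformly in $s$. Upper semicontinuity now follows from Fatou's lemma, and the submean inequality from Fubini's theorem.
\end{proof}

The last lemma turns the closeness of $S_p$ and $M_p$ into a dichotomy estimate.

\begin{lemma}\label{circle}
Let $0<p\le1/2$, and let $P$ be any compact operator with $S=\sum\sigma_j^p<\infty$. Put $M=\sum|\mu_j|^p$. There is $\tau\in[1/p,2/p]$ such that no eigenvalue has modulus $e^{-\tau}$ and
\[
\|P^k(I-E(\tau))\|\le\exp\Big(-k\tau+\frac{C_1}{p}\big(S-M+p^2M\big)\Big)\qquad\text{for all }k\ge0.
\]
Here $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Put
\[
G(\tau)=\sum_j\log(1+e^\tau\sigma_j)-\sum_j\log\big|1-e^\tau|\mu_j|\big|.
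\]
Weyl's inequalities show that $G\ge0$. For $x\ge0$, one has the absolutely convergent integrals
\[
\int_\R\log(1+xe^\tau)e^{-p\tau}\dd\tau=\frac{\pi x^p}{p\sin\pi p},\qquad
\int_\R\log|1-xe^\tau|\,e^{-p\tau}\dd\tau=\frac{\pi x^p\cos\pi p}{p\sin\pi p}.
\]
The integrals of the absolute values are also multiples of $x^p$, so we may sum over $j$. This gives
\[
\int_\R G(\tau)e^{-p\tau}\dd\tau=\frac{\pi(S-M\cos\pi p)}{p\sin\pi p}\le\frac{C}{p^2}(S-M+p^2M).
\]
Since $\int_{1/p}^{2/p}e^{-p\tau}\dd\tau=(e^{-1}-e^{-2})/p$, some $\tau\in[1/p,2/p]$ satisfies $G(\tau)\le C_1(S-M+p^2M)/p$. As $G(\tau)$ is finite, no eigenvalue has modulus $e^{-\tau}$.

For a trace class operator, one has \cite[Theorem V.5.1]{GK}
\[
\|(I-wP)^{-1}\|\prod_j|1-w\mu_j|\le\prod_j(1+|w|\sigma_j).
\]
Thus $\|(I-wP)^{-1}\|\le e^{G(\tau)}$ when $|w|=e^\tau$. The lemma follows from
\begin{equation}\label{cauchy}
\|P^k(I-E(\tau))\|=\Big\|\frac1{2\pi i}\oint_{|\mu|=e^{-\tau}}\mu^k(\mu-P)^{-1}\dd\mu\Big\|\le e^{-k\tau}\max_{|w|=e^\tau}\|(I-wP)^{-1}\|.
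\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1. The estimate \eqref{dich}.} For $n\ge2$, let $p_n=1/n$ and
\[
f_n(s)=p_n^{\theta-1}\big(M_{p_n}(s)-\re h_{p_n}(s)\big).
\]
These functions are subharmonic by Lemma \ref{sub}. They are locally uniformly bounded above by \eqref{fine2}, and $f_n(0)=0$ by \eqref{base}.

We use two facts of potential theory \cite[Sections 3.4 and 3.5]{Ra}. First, for such a sequence, the upper semicontinuous regularization $f^*$ of $f=\limsup f_n$ is subharmonic or identically $-\infty$, and $f^*=f$ outside a polar set. Second, a subharmonic function on a connected open set which is not identically $-\infty$ is finite outside a polar set. Since $f^*(0)\ge0$, the set $\mathcal E\triangleq\{f=-\infty\}$ is polar.

Fix $s\notin\mathcal E$. Along a subsequence of $p=p_n$, we have $\re h_p-M_p\le Cp^{1-\theta}$. With \eqref{fine2} and \eqref{rough}, this gives
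\[
S_p-M_p+p^2M_p\le Cp^{1-\theta}+Cp^{2-\kappa}\le C'p^{1-\theta}.
\]
Now Lemma \ref{circle} yields \eqref{dich}.

\emph{Step 2. Assertions (i) and (ii).} Let $\theta<1$ and $0<t<T$. Apply Lemma \ref{back}(ii) to the solutions starting from $(I-E(\tau_n))z$, and use \eqref{dich} with $k=0$ and $k=1$. We find
\[
\|\Phi(t,0)(I-E(\tau_n))\|\le C\exp(-\eta\tau_n+C\tau_n^\theta)\longrightarrow0.
\]
If $\theta=1$, then \eqref{dich} gives \eqref{series} at $t_0=kT$, for any integer $k>C$. In both cases, convergence at later times follows because $\Phi(t',t)$ is bounded.

\emph{Step 3. Assertion (iii).} Let $z$ be the initial value of a small solution. Then $P^kE(\tau)z=E(\tau)P^kz$ decays faster than every exponential. Since $P$ is invertible on the finite-dimensional range of $E(\tau)$, we get $E(\tau)z=0$. Hence
\begin{equation}\label{upper}
\|P^kz\|\le\exp(-k\tau_n+C\tau_n^\theta)\|z\|\qquad\text{for all }k,n.
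\end{equation}
If $\theta\le1$, letting $n\to\infty$ gives $P^kz=0$ for large $k$. This contradicts Lemma \ref{back}(i).

Otherwise $\theta>1$ and $\kappa+4\alpha<3$, which means that $1<\theta<2-2\alpha$. In particular $\alpha<1/2$. Take $k=\lfloor\varepsilon\tau_n^{1-2\alpha}\rfloor$ in \eqref{upper}, and compare with Lemma \ref{back}(i). After taking logarithms, dividing by $\tau_n^{2-2\alpha}$ and letting $n\to\infty$, we obtain
\[
\varepsilon\le C\varepsilon^{1+1/(1-2\alpha)},
\]
with $C$ independent of $\varepsilon$. This is false for small $\varepsilon>0$. So there is no small solution.

Finally, if $\psi\perp\mathcal M$, then $E(\tau_n)^*\psi=0$ for all $n$. Taking adjoints in \eqref{dich} gives \eqref{upper} for $P^*$ and $\psi$. The same argument, for the reversed equation, shows that $\psi=0$. Hence $\mathcal M=Y$.
\end{proof}

\section{Proof of Theorem \ref{control}}

\begin{proof}
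Every solution of \eqref{sys} satisfies
\begin{equation}\label{dual}
\langle y(nT),\psi\rangle-\langle y(0),\varphi_n(0;\psi)\rangle=\int_0^{nT}\langle u(t),B(t)^*\varphi_n(t;\psi)\rangle_U\dd t.
\end{equation}
Define the closed subspace
\[
\mathcal N\triangleq\{\psi\in Y\mid B(\cdot)^*\varphi_n(\cdot;\psi)=0\text{ a.e.\ on }(0,nT)\text{ for every }n\}.
\]
By periodicity, $\varphi_n(t+jT;\psi)=\varphi_1(t;(P^*)^{n-1-j}\psi)$ for $0\le t\le T$ and $0\le j<n$. So $\mathcal N$ is invariant under $P^*$, and $(E_3)$ says exactly that $P^*|_{\mathcal N}$ has no non-zero eigenvalue.

\medskip
$(E_1)\Longrightarrow(E_2)$. Take a feedback with rate $\gamma+1$. For a large fixed $n$, its trajectories satisfy $\|y(nT)\|\le e^{-\gamma nT}\|y(0)\|$ and $\|u\|_{L^2(0,nT;U)}\le C\|y(0)\|$. Use \eqref{dual} with $y(0)=\varphi_n(0;\psi)$.

\medskip
$(E_2)\Longrightarrow(E_3)$. If $0\ne\psi\in\mathcal N$ and $P^*\psi=\mu\psi$, then $(E_2)$ gives $|\mu|\le e^{-\gamma T}$ for every $\gamma$. So $\mu=0$.

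\medskip
$(E_3)\Longrightarrow(E_1)$. We use a weighted Gramian, as in \cite{Ko}, on finitely many modes. Given $\gamma>0$, let $F$ be the sum of the root spaces of $P^*$ with $|\mu|\ge e^{-\gamma T}$. Then $F^\perp$ is invariant under $P$, and the spectral radius of $P$ on it is less than $e^{-\gamma T}$. If $F=\{0\}$, take $K=0$. Otherwise let $R=(P^*|_F)^{-1}$, and define $\Psi(t):F\to Y$ by
\[
\Psi(t)=\Phi(nT,t)^*R^n\qquad\text{for any integer }n\ge\max\{0,t/T\}.
\]
Then $\Psi(0)$ is the inclusion of $F$, and $\Psi(t+T)=\Psi(t)R$. Choose $\omega>\gamma$ with $e^{\omega T}>\|R\|$, and put
\[
Q(t)=\Psi(t)^*B(t)B(t)^*\Psi(t),\qquad G(t)=\int_t^\infty e^{-2\omega(r-t)}Q(r)\dd r.
\]
We have $G'=2\omega G-Q$ and $G(t+T)=R^*G(t)R$.

The kernel of $G(0)$ is invariant under $R$. If it were non-trivial, it would contain an eigenvector of $P^*$ violating $(E_3)$. So $G(0)>0$. Since $G(t)\ge e^{2\omega t}G(0)$ for $t\le0$, it follows that $G(t)>0$ for all $t$. The function $\Psi G^{-1}\Psi^*$ is therefore bounded and $T$-periodic, and so is
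\[
K(t)\triangleq-B(t)^*\Psi(t)G(t)^{-1}\Psi(t)^*.
\]
Let $y$ be a closed-loop solution with $\|y(0)\|=1$, and let $\xi=\Psi^*y$. By duality, $\xi'=\Psi^*Bu=-QG^{-1}\xi$. Consequently,
\[
\frac{\mathrm d}{\mathrm dt}\langle G^{-1}\xi,\xi\rangle=-2\omega\langle G^{-1}\xi,\xi\rangle-\langle QG^{-1}\xi,G^{-1}\xi\rangle\le-2\omega\langle G^{-1}\xi,\xi\rangle.
\]
As $\Psi G^{-1/2}$ is bounded, this gives $\|u(t)\|\le Ce^{-\omega t}$. Let $\Pi_F$ be the orthogonal projection onto $F$. The periodicity of $\Psi G^{-1}\Psi^*$ also gives $\|\Pi_Fy(nT)\|\le Ce^{-\omega nT}$. Hence $z_n=(I-\Pi_F)y(nT)\in F^\perp$ satisfies
\[
\|z_{n+1}-Pz_n\|\le Ce^{-\omega nT}.
\]
The bound on the spectral radius yields $\|z_n\|\le Ce^{-\gamma nT}$. Thus $\|\Phi_K(nT,0)\|\le Ce^{-\gamma nT}$, and $(E_1)$ follows by periodicity.

\medskip
\emph{The statement $(E_4)$ is equivalent to $\mathcal N=\{0\}$.} The states reachable from $0$ at the times $nT$ form an increasing sequence of subspaces. By \eqref{dual}, the orthogonal complement of their union is $\mathcal N$. So $(E_4)$ implies $\mathcal N=\{0\}$, and this implies $(E_3)$.

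Conversely, let $\mathcal N=\{0\}$, so that $(E_1)$ holds. Choose a control that steers $0$ to within $\varepsilon/2$ of $z_1$ in $n_1$ periods. Starting from $z$, first run a stabilizing feedback until $\|P^{n_1}y(n_0T)\|<\varepsilon/2$, and then apply the chosen control. This proves $(E_4)$.

\medskip
\emph{The role of completeness.} Suppose that $\mathcal M=Y$ and that $(E_3)$ holds. The compact operator $P^*|_{\mathcal N}$ then has spectral radius zero. As in Step 3 of Section 2, $E(\tau)^*\psi=0$ for all $\psi\in\mathcal N$ and all admissible $\tau$. So $\mathcal N\perp\mathcal M$, and $(E_4)$ holds.

Suppose instead that $\mathcal M\ne Y$. Take $U=\mathcal M$ and $B(t)=\Phi(t,0)|_{\mathcal M}$ for $0\le t<T$, extended periodically. States reachable from $0$ at the times $nT$ lie in $\mathcal M$, so $(E_4)$ fails. If $P^*\psi=\mu\psi$ with $\mu\ne0$, then
\[
B(t)^*\varphi_1(t;\psi)=\mu\,\Pi_{\mathcal M}\psi\qquad\text{on }(0,T).
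\]
If this vanishes, then $\psi\perp\mathcal M$, and so $\psi=E(\tau)^*\psi=0$ for large $\tau$. Thus $(E_3)$ holds.
\end{proof}

\section{Further discussions}

\subsection{On the exceptional set}

Throughout this subsection, $\alpha=0$ and $D_s=sD$. For the eigenvalue growth of a planar domain, Theorem \ref{main} can be strengthened.

\begin{proposition}\label{discrete}
Let $\kappa=1$. Then the set $\mathcal E$ in Theorem \ref{main} can be taken closed and discrete. For $s\notin\mathcal E$, one has $E(\tau_n)z\to z$ for every $z\in Y$.
\end{proposition}

\begin{proof}
By $(H_1)$, there is $c>0$ with the following property. For each $\Lambda\ge1$, the points of $[\Lambda,2\Lambda]$ at distance at least $c$ from all $\lambda_j$ form a set of measure at least $\Lambda/2$. The integral of $\sum_j|\lambda_j-\ell|^{-2}$ over this set is $O(\Lambda)$. Hence there are $\ell_n\to\infty$ with
\[
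\inf_j|\lambda_j-\ell_n|\ge c,\qquad\sum_j|\lambda_j-\ell_n|^{-2}\le C.
\]
For $|\re\zeta|<c/2$, let $G_n(\zeta)=(\partial_t+A-\ell_n-\zeta)^{-1}$ on $L^2(\R/T\Z;Y)$. This operator is normal, and
\[
\|G_n(\zeta)\|_3^3=\sum_j\sum_{k\in\Z}|2\pi ik/T+\lambda_j-\ell_n-\zeta|^{-3}\le C.
\]
Both $|\det_3(I-K)|$ and $\|\det_3(I-K)(I-K)^{-1}\|$ are bounded in terms of $\|K\|_3$, where $\det_3$ is the regularized determinant \cite[Section XI.9]{DS}. So the holomorphic functions
\[
g_n(\zeta,s)={\det}_3\big(I-sDG_n(\zeta)\big)
\]
are locally uniformly bounded. They have period $2\pi i/T$ in $\zeta$, because $D$ commutes with multiplication by $e^{2\pi it/T}$. Pass to a subsequence that converges locally uniformly to $g$. Since $g(0,0)=1$, the set $\mathcal E=\{s\mid g(0,s)=0\}$ is closed and discrete.

Fix $s\notin\mathcal E$. Choose a line $\re\zeta=a$ in the strip on which $g(\cdot,s)$ has no zero. On this line, $(I-sDG_n(\zeta))^{-1}$ is bounded uniformly for large $n$. Put $A_n=A-\ell_n-\zeta$ and
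\[
\Gamma(t)=e^{-tA_n}(I-e^{-TA_n})^{-1},\qquad0\le t\le T.
\]
Then $\|\Gamma(t)\|\le(1-e^{-cT/2})^{-1}$. As $G_n$ is periodic convolution with $\Gamma$, it maps $L^2$ into $C(\R/T\Z;Y)$ with a uniform bound. For $\psi\in Y$, set
\[
v=\Gamma\psi+G_n(I-sDG_n)^{-1}sD\Gamma\psi.
\]
This function solves $v'=(-A_n+sD)v$ on $(0,T)$, with $v(0)-v(T)=\psi$ and $\|v(0)\|\le C\|\psi\|$. In other words, $(I-wP)v(0)=\psi$ for $w=e^{(\ell_n+\zeta)T}$.

By the Fredholm alternative, $\|(I-wP)^{-1}\|\le C$ on the circles $|w|=e^{\tau_n}$, where $\tau_n=(\ell_n+a)T$. Now \eqref{cauchy} gives \eqref{dich} with $\theta=0$, and Steps 2 and 3 of Section 2 apply. The projections $E(\tau_n)$ are uniformly bounded and converge to the identity on a dense subspace. This proves the last assertion.
\end{proof}

Three is the first value of $\kappa$ at which completeness can fail on an open set of coupling constants.

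\begin{proposition}\label{sharp}
There is a system with $\kappa=3$ and $\alpha=0$ that has a small solution whenever $|s|\ge e^3$. There is also one whose Floquet solutions are incomplete whenever $|s|\ge e^3$.
\end{proposition}

\begin{proof}
We start from a version of the example in \cite{EKZ}. Let $T=2$, and let $A_0e_j=je_j$ on $\ell^2(\N^+)$. For $t\in[n-1,n)$ and $j\equiv n\pmod2$, put
\[
D^0(t)e_j=-\tfrac12e_j+\tfrac\pi2e_{j+1},\qquad D^0(t)e_{j+1}=\tfrac12e_{j+1}-\tfrac\pi2e_j.
\]
For even $n$, put $D^0(t)e_1=0$. On each pair, the evolution of $y'=(-A_0+D^0)y$ over this time interval is a quarter turn multiplied by $e^{-j-1/2}$. So the solution $y^0$ starting from $e_1$ lies in $\operatorname{span}\{e_n,e_{n+1}\}$ during $[n-1,n]$, and
\[
\|y^0(t)\|\le e^{-t^2/2},\qquad\|y^0(n)\|=e^{-n^2/2-n}.
\]
Let $(\delta_i)_{i\ge0}$ be the standard basis of $\ell^2(\N)$, and let $\mathsf S\delta_i=\delta_{i-1}$, $\mathsf S\delta_0=0$. Let $\Pi$ be the orthogonal projection onto
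\[
Y\triangleq\overline{\operatorname{span}}\{e_j\otimes\delta_i\mid0\le i<j^2\}.
\]
On $Y$, define $A=A_0\otimes I$ and $D(t)=\Pi(D^0(t)\otimes\mathsf S)$. Then $(H_1)$ and $(H_2)$ hold with $\kappa=3$ and $\alpha=0$.

Let $|s|\ge e^3$ and $v=\sum_is^{-i}\delta_i$, so that $s\mathsf Sv=v$. The function $\tilde y=\Pi(y^0\otimes v)$ satisfies $\|y^0\|\le\|\tilde y\|\le2\|y^0\|$ and
\[
\tilde y'=(-A+sD)\tilde y+f,\qquad f=s\Pi(D^0\otimes\mathsf S)(I-\Pi)(y^0\otimes v).
\]
For $r\in[n-1,n)$, the vector $f(r)$ involves only the levels $j=n,n+1$, and $\|f(r)\|\le C_se^{-3n^2}$.

On each unit time interval, the equation splits into finite-dimensional blocks, each made of at most two adjacent levels. So it can be solved backwards from $f(r)$ down to time $0$, and only levels $j\le2n+1$ occur. Denote this solution by $\Phi(t,r)f(r)$, $0\le t\le r$. Gronwall's inequality gives
\[
\|\Phi(t,r)f(r)\|\le e^{(2n+C_s)n}\|f(r)\|\le C_se^{-n^2+C_sn}.
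\]
Therefore
\[
y(t)=\tilde y(t)+\int_t^\infty\Phi(t,r)f(r)\dd r
\]
is well defined. By Duhamel's formula, it is a free solution. The integral is $O(e^{-3t^2/4})$. Hence $y(n)\ne0$ for large $n$, and $y$ is a small solution.

For the second assertion, replace $D(t)$ by $D(T-t)^*$. The reversed equation then has the coefficient $\bar sD(t)$, so it has a small solution. Its initial value is non-zero and orthogonal to $\mathcal M$.
\end{proof}

\subsection{The Navier--Stokes system on the three-torus}

Let $\T^3=\R^3/(2\pi\Z)^3$, and let $V$ be a $T$-periodic, divergence-free vector field. With the viscosity normalized to one, the linearization at $sV$ is
\begin{equation}\label{NS}
\partial_ty-\Delta y+s(V\cdot\nabla y+y\cdot\nabla V)+\nabla\mathsf p=0,\qquad\operatorname{div}y=0.
\end{equation}
Let $Y$ be the space of divergence-free fields in $L^2(\T^3;\C^3)$, and let $\Pi$ be the Leray projection. Put $A=I-\Delta$ and
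\[
D(t)y=-\Pi(V\cdot\nabla y+y\cdot\nabla V),\qquad D(t)^\dagger y=\Pi\Big(\overline V\cdot\nabla y-\sum_jy_j\nabla\overline V_j\Big).
\]
The added identity multiplies $\Phi(t,r)$ by $e^{-(t-r)}$ and affects none of our conclusions. Here $\kappa=3/2$, $\alpha=1/2$ and $\theta=3/2$, so Theorem \ref{main}(iii) does not apply.

\begin{theorem}\label{NS3}
Suppose that $V(t,\cdot)$ has zero mean for each $t$, and that $V$ extends to a bounded holomorphic function from a strip $|\im t|<\sigma$ into $H^4(\T^3;\C^3)$. Then, for all $s$ outside a polar set, the Floquet solutions of \eqref{NS} are complete and there is no small solution. For these $s$, the statements $(E_1)$--$(E_4)$ are equivalent for every $B$ satisfying $(H_3)$.
\end{theorem}

\begin{proof}
We improve both estimates used in Step 3 of Section 2.

\medskip
\emph{Step 1. Each non-zero free solution satisfies $\|y(t)\|\ge e^{-Ct^3}$ for $t\ge1$.}
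We may assume $\sigma\le1$. Fix $L$ so that $\|sD(t)f\|\le L\|A^{1/2}f\|$ throughout the strip. The Galerkin approximations $y_J$ are holomorphic there. Along a segment with direction $e^{i\omega}$, $|\omega|\le\pi/4$, the derivative of $\|y_J\|^2$ is at most
\[
-\sqrt2\,\|A^{1/2}y_J\|^2+2L\|A^{1/2}y_J\|\|y_J\|\le L^2\|y_J\|^2.
\]
So the $y_J$ are locally uniformly bounded on the half-strip $\{x+i\eta\mid x>1,\ |\eta|<\sigma\}$. The same is true of $y_J'$, by Cauchy's estimate, and then of $Ay_J$, by the equation. By Vitali's theorem, $y$ extends to a holomorphic solution on the half-strip, with values in $\dom A$. The differential inequality also gives
\begin{equation}\label{slant}
C^{-1}\|y(x+1)\|\le\|y(x+i\eta)\|\le C\|y(x-1)\|.
\end{equation}
By Lemma \ref{back}(i), this extension has no zero.

Thus $\ell(x,\eta)=\log\|y(x+i\eta)\|$ is smooth and subharmonic. Put $N=\|A^{1/2}y\|^2/\|y\|^2$. Since $A$ is self-adjoint, the equation gives
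\[
-\partial_x\ell\ge\tfrac12(N-L^2),\qquad|\partial_\eta\ell|=\frac{|\im\langle sDy,y\rangle|}{\|y\|^2}\le LN^{1/2}.
\]
Take a real $\chi\in C_c^\infty(-\sigma,\sigma)$ with $\int\chi^2=1$, and let $m(x)=-\int\chi^2\partial_x\ell\dd\eta$. Subharmonicity and integration by parts yield
\[
m'\le\int\chi^2\partial_\eta^2\ell\dd\eta=-2\int\chi\chi'\partial_\eta\ell\dd\eta\le C\Big(\int\chi^2N\dd\eta\Big)^{1/2}\le C(2m+L^2)^{1/2}.
\]
Hence $m(x)\le Cx^2$ and $\int\chi^2\ell\dd\eta\ge-Cx^3$ for $x\ge2$. The claim follows from \eqref{slant}. It also holds for the reversed equation, whose coefficient $\bar sD(T-\bar t)^\dagger$ is holomorphic in $t$.

\medskip
\emph{Step 2. A periodic change of variable removes the transport term outside thin cones.}
Let $\widehat V_k(t)$ be the Fourier coefficients of $V$, and put
\[
\rho_k=\sup_{t\in\R}\big(|\widehat V_k(t)|+|\partial_t\widehat V_k(t)|\big).
\]
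Then $\rho_0=0$ and $\sum|k|^2\rho_k<\infty$. Indeed, each supremum is bounded by time integrals of derivatives of order at most two, and $\sum|k|^2|\widehat f_k|\le C\|f\|_{H^4}$.

For scalar symbols $a_k(m)$, with $k,m\in\Z^3$, define componentwise
\[
\Op(a)e^{im\cdot x}=\sum_ka_k(m)e^{i(m+k)\cdot x},\qquad\Op_Y(a)=\Pi\Op(a)|_Y.
\]
With $\langle m\rangle=1+|m|$, we say that $a$ has order $j\in\{0,1\}$ if
\[
|a_k(m)|\le C\rho_k\langle m\rangle^j,\qquad|a_k(m+l)-a_k(m)|\le C|k|\rho_k|l|\langle m\rangle^{j-1}.
\]
Operators of order $0$ are bounded on $L^2$, $H^1$ and $H^2$. Operators of order $1$, and their adjoints, are bounded from $H^1$ to $L^2$.

Suppose that $a$ has order $1$ and $w$ has order $0$. Then
\[
|a_k(m+l)w_l(m)-w_l(m+k)a_k(m)|\le C|k||l|\rho_k\rho_l,
\]
so $[\Op(a),\Op(w)]$ is bounded on $L^2$. The symbol of $\Pi$ satisfies $|\Pi(m+k)-\Pi(m)|\le C|k|/\langle m\rangle$. So $[\Pi,\Op(a)]$ is bounded, and hence so are $\Pi\Op(a)(I-\Pi)$ and $(I-\Pi)\Op(a)\Pi$. It follows that
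\begin{equation}\label{comm}
[\Op_Y(a),\Op_Y(w)]\ \text{ is bounded on }Y.
\end{equation}

Fix $\phi\in C^\infty(\R;[0,1])$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $0<\delta<1$, put
\begin{gather*}
d_k(m)=-i\widehat V_k\cdot m,\qquad b_k(m)=\phi\Big(\frac{k\cdot m}{\delta|m|}\Big)d_k(m),\\
r_k=d_k-b_k,\qquad w_k(m)=\frac{b_k(m)}{2k\cdot m},
\end{gather*}
with $b_k(m)=w_k(m)=0$ when $k\cdot m=0$. These symbols are homogeneous in $m$. On the unit sphere they are bounded by $C_\delta\rho_k$, with Lipschitz constant $C_\delta|k|\rho_k$. So $d$, $b$ and $r$ have order $1$, while $w$ and $\partial_tw$ have order $0$.

Let $W(t)=\Op_Y(w)$, and write $\equiv$ for equality modulo bounded operators on $Y$. We have $D\equiv\Op_Y(d)$. Since $|m+k|^2-|m|^2=2k\cdot m+|k|^2$, we also have $[A,W]\equiv\Op_Y(b)$. By \eqref{comm}, both $[D,W]$ and $[[A,W],W]$ are bounded. Taylor's formula with integral remainder, applied on $\dom A$, gives
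\[
e^{-sW}Ae^{sW}\equiv A+s\Op_Y(b),\qquad e^{-sW}De^{sW}\equiv\Op_Y(d).
\]
The operator $e^{-sW}\partial_te^{sW}$ is bounded too. So the substitution $y=e^{sW(t)}v$ leads to
\begin{equation}\label{new}
v'=-Av+D_s^\delta(t)v,\qquad D_s^\delta=s\Op_Y(r)+Q_s^\delta.
\end{equation}
Here $Q_s^\delta(t)\in\mathcal L(Y)$ is entire in $s$ and vanishes at $s=0$. It is bounded uniformly in $t$ and locally uniformly in $s$. Thus \eqref{new} satisfies $(H_2)$. Its Poincar\'e map is $e^{-sW(0)}P_se^{sW(0)}$, so it has the same function $M_p$ as the original system. We denote its other quantities by $S_p^\delta$, $h_p^\delta$ and $X_s^\delta$.

\medskip
\emph{Step 3. The remainder in Lemma \ref{trace} is small for \eqref{new}.}
The adjoint of $\Op(r)$ sends $e^{im\cdot x}$ to $\sum_k\overline{r_k(m-k)}e^{i(m-k)\cdot x}$. Replacing $r_k(m-k)$ by $r_k(m)$ changes it by a bounded operator. Moreover, $|r_k(m)|\le\rho_k|m|$, and $r_k(m)=0$ unless $|k\cdot m|\le2\delta|m|$. For $|s|\le n$ and all $t$, we therefore have
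\[
\|X_s^\delta(t)(I+\beta A)^{-1}\|_4\le Cn\sum_k\rho_k\Big(\sum_{|k\cdot m|\le2\delta|m|}\frac{|m|^4}{(1+\beta|m|^2)^4}\Big)^{1/4}+C_{\delta,n}\beta^{-3/8}.
\]
After multiplication by $\beta^{7/2}$, the inner sum is a Riemann sum. It is bounded uniformly in $k$ and $\beta\le1$. For $k\ne0$, it converges as $\beta\to0$ to
\[
\int_{|k\cdot\xi|\le2\delta|\xi|}\frac{|\xi|^4}{(1+|\xi|^2)^4}\dd\xi\le C\delta.
\]
By dominated convergence in $k$, and by \eqref{fine} with $q=4$,
\[
\limsup_{p\to0}\ \sup_{|s|\le n}p^{1/2}\big(S_p^\delta(s)-\re h_p^\delta(s)\big)\le Cn^2\delta^{1/2},
\]
where $C$ is independent of $n$ and $\delta$.

\medskip
\emph{Step 4. Conclusion.} For each $n$, choose first $\delta_n$ and then $p_n\le2^{-n}$ such that
\begin{equation}\label{choice}
S_{p_n}^{\delta_n}(s)\le\re h_{p_n}^{\delta_n}(s)+2^{-n}p_n^{-1/2}\qquad\text{for }|s|\le n.
\end{equation}
We also require $2n\|W(0)\|\le1/p_n$, where $W$ corresponds to $\delta_n$. The functions
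\[
f_n=p_n^{1/2}\big(M_{p_n}-\re h_{p_n}^{\delta_n}\big)-2^{-n}
\]
are subharmonic, non-positive on $|s|\le n$, and equal to $-2^{-n}$ at the origin. On each disc $|s|<n_0$, the sum $\sum_{n\ge n_0}f_n$ is a decreasing limit of subharmonic functions and is finite at $0$. So it is finite outside a polar set. Consequently, $f_n(s)\to0$ outside a polar subset of $\C$.

Fix such an $s$. By \eqref{choice} and \eqref{rough},
\[
S_{p_n}^{\delta_n}-M_{p_n}+p_n^2M_{p_n}\le-f_n(s)p_n^{-1/2}+O(p_n^{1/2})=o(p_n^{-1/2}).
\]
Apply Lemma \ref{circle} to the Poincar\'e map of \eqref{new}. Undoing the conjugation costs a factor of at most $e^{1/p_n}$. We obtain $\tau_n\in[1/p_n,2/p_n]$ such that, uniformly in $k\ge0$,
\[
\|P^k(I-E(\tau_n))\|\le\exp\big(-k\tau_n+o(\tau_n^{3/2})\big).
\]
Suppose that there is a small solution, or a non-zero vector orthogonal to $\mathcal M$. Argue as in Step 3 of Section 2, with $k=\lfloor\varepsilon\tau_n^{1/2}\rfloor$ and the lower bound of Step 1 above. This gives $\varepsilon\le C\varepsilon^3$ for all $\varepsilon>0$, a contradiction. The last assertion follows from Theorem \ref{control}.
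\end{proof}

\subsection{Examples}

In both examples, $\Omega$ is an arbitrary non-empty bounded open set. As above, adding the identity to $A$ does not affect the conclusions.

\begin{example}
Let $\Omega\subset\R^d$. Let $c$ be a bounded measurable potential, real or complex, that is $T$-periodic in $t$, and let $b\in L^2(\Omega)$. Consider
\[
\begin{cases}
\partial_ty-\Delta y=s\,c(t,x)y+u(t)b(x)&\text{in }(0,\infty)\times\Omega,\\
y=0&\text{on }(0,\infty)\times\partial\Omega.
\end{cases}
\]
The example in \cite{Xu} is of this form, with $d=1$ and $c$ independent of $x$. Comparison with a cube containing $\Omega$ gives $(H_1)$ with $\kappa=d/2$, and $(H_2)$ holds with $\alpha=0$. We obtain the following.
\begin{itemize}
\item If $d\le2$, then for $s$ outside a closed discrete set, the bracketed Floquet series of every free solution converges in $L^2(\Omega)$ for every $t\ge0$.
\item If $d=3$, then for $s$ outside a polar set, it converges for every $t>0$. If $d=4$, the same holds for $t\ge t_0(s)$.
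\item If $d\le5$, then for $s$ outside a polar set independent of $b$, the Floquet solutions are complete. The equation is then rapidly periodically stabilizable exactly when it is approximately controllable in large time. Both properties mean that no adjoint solution issuing from an eigenvector of $P^*$ is orthogonal to $b$ throughout a period.
\end{itemize}
\end{example}

\begin{example}
Let $\Omega\subset\R^2$, and let $V\in L^\infty(\R;W^{1,\infty}(\Omega))$ be divergence-free and $T$-periodic. Consider \eqref{NS} in $\Omega$ with the no-slip condition. Let $A$ be the identity plus the Stokes operator, defined by its quadratic form. By the min--max principle, its eigenvalues dominate those of the vector Dirichlet Laplacian, so $\kappa=1$. The formulas for $D$ and $D^\dagger$ in Subsection 4.2 give $(H_2)$ with $\alpha=1/2$. Thus $\theta=1$. For every amplitude $s$ outside a polar set, the Floquet solutions are complete, and every solution is the sum of its bracketed Floquet series for $t\ge t_0(s)$.

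Now consider \eqref{NS} in the pipe $\Omega\times(\R/2\pi\Z)$, with a three-component flow $V$ that satisfies the same assumptions and does not depend on $x_3$. The system splits into Fourier modes in $x_3$, and each mode has $\kappa=1$ and $\alpha=1/2$. The union of their exceptional sets is polar. Outside it, the Floquet solutions are complete among all three-dimensional perturbations. This covers the pulsatile flows $V=(0,0,v(t,x_1,x_2))$ of this regularity that are driven by a periodic pressure gradient. For them, $sV$ solves the Navier--Stokes equations for every real $s$, and $|s|$ is proportional to the Reynolds number.
\end{example}

\end{document}
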